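\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hmu}{\widehat{\mu}}

\title{On the bias and the mean squared error of the sample mean\\
after a group sequential trial: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a group sequential trial, the outcomes help decide how many of them are
collected, so their average can be biased. For normal outcomes and a generic
stopping rule, Berckmoes, Ivanova, and Molenberghs obtained formulas for the
expected length, the bias, and the mean squared error (MSE), and deduced
universal bounds of optimal order. A short, self-contained proof of these
results is given. The formulas come from a single conditioning step. The bounds
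need neither the formulas nor the stopping rule: they hold because a term of a
nonnegative sum is at most the sum. This argument also halves the constant in
the bias bound, which makes it best possible, and it extends the original
bounds to all outcomes with finite variance. Finally, the separate asymptotic
normality claim of the same paper is shown to be false, and the correct limit
law is determined.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,X_2,\ldots$ be independent outcomes with law $N(\mu,\sigma^2)$, where
$\sigma>0$, and write
\[
K_m=\sum_{k=1}^m X_k,\qquad \hmu_m=\frac{K_m}{m},\qquad
Z_m=\frac{\sqrt m}{\sigma}(\hmu_m-\mu).
\]
Fix integers $L\ge1$ and $0<m_1<\cdots<m_L<n$, and Borel maps
$\psi_{m_i}:\R\to[0,1]$. The length of the trial is a random variable $N$ such
that, for $1\le i\le L$,
\begin{itemize}
\item[(a)] $N$ takes its values in $M=\{m_1,\ldots,m_L,n\}$,
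\item[(b)] the pair $(1_{\{N=m_i\}},K_{m_i})$ is independent of
$(X_k)_{k>m_i}$,
\item[(c)] $\Prob[N=m_i\mid X_1,\ldots,X_{m_i}]
=\psi_{m_i}(K_{m_i})\prod_{j<i}\bigl[1-\psi_{m_j}(K_{m_j})\bigr]$.
\end{itemize}
Thus a trial that reaches the $i$-th interim analysis ends there with
probability $\psi_{m_i}(K_{m_i})$. Indicator functions give boundary rules,
such as those of Pocock and of O'Brien and Fleming, and probit functions give
the randomized rules of \cite{MKA14}. This is the model of Berckmoes, Ivanova,
and Molenberghs \cite{BIM18}. Their wording of (b) mentions only the event
$\{N=m_i\}$, but the joint form above is the one they use, in the proof of
their Lemma~7. We return to this point in section~\ref{sec:bias}.

That $\hmu_N$ can be biased has long been known (\cite{EF90,LH99}). For certain
two-stage trials, the bias was shown in \cite{MKA14} to disappear in large
samples. The main result of \cite{BIM18} (Theorems 12--16 and the remarks
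after them) treats the general model. It consists of explicit formulas for the
expected length, the bias, and the MSE, the universal bounds
\begin{align}
\bigl|\E[\hmu_N-\mu]\bigr|
&\le\sigma\sqrt{\frac2\pi}
\left(\sum_{i=1}^L\frac1{\sqrt{m_i}}+\frac{L}{\sqrt n}\right),
\label{eq:oldbias}\\
\E\bigl[(\hmu_N-\mu)^2\bigr]
&\le\sigma^2\left(\sum_{i=1}^L\frac1{m_i}+\frac{L+1}{n}\right),
\label{eq:oldmse}
\end{align}
and the optimality, for fixed $L$, of the rates $1/\sqrt{m_1}$ and $1/m_1$.
The proof there starts from identities for products of Gaussian densities,
derives a recursion for an integral transform, and computes the joint density
of $N$ and $K_N$. The formulas are obtained by integrating this density, and
the bounds by estimating the formulas.

Related bounds can be obtained by martingale methods. The sample means form a
reversed martingale, so Doob's maximal inequality bounds the MSE by
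$4\sigma^2/m_1$. A bound of the same order is proved in
\cite[Appendix A]{LHB26} by summing Doob's inequality over dyadic blocks, and
much more general adaptive schemes are studied in \cite{SRR19}. The bounds
based on Doob's inequality have the advantage of not depending on $L$. However,
they give neither the formulas nor \eqref{eq:oldbias} and \eqref{eq:oldmse},
which are smaller when, for instance, $L=1$ and $n$ is large.

Here we prove the whole of this main result without Gaussian product
identities, recursion, or maximal inequalities. The bounds follow, in a sharper
form, from the pointwise inequality
\[
h(\hmu_N)\le\sum_{m\in M}h(\hmu_m)\qquad(h\ge0),
\]
whose right-hand side involves only fixed sample sizes. The formulas follow
once the transform of \cite{BIM18} is read as a conditional expectation. Both
devices are standard. The first is the union bound for expectations. The second
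is close to the familiar factorization of the group sequential density
(\cite{EF90,LH99}), and to \cite[Lemma 3]{BIM20}, where the transform is written
as an expectation by induction on the recursion. Our contribution is to observe
that nothing more is required.

Section~\ref{sec:transform} interprets the transform, and
section~\ref{sec:fund} deduces the law of $(N,Z_N)$. The formulas, the bounds,
and their optimality are proved in section~\ref{sec:bias}; a reader interested
only in the bounds can go directly to Theorem~\ref{thm:bounds}. In
section~\ref{sec:normal}, we correct the asymptotic normality statement of
\cite{BIM18}, on which the main result does not depend.
Section~\ref{sec:conclusion} sums up.

\section{The normal transform}\label{sec:transform}

To state the formulas of \cite{BIM18}, we need one definition from that paper.
Put $m_0=0$ and $K_0=0$, and let $f_d$ be the density of $N(\mu d,\sigma^2d)$.
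The normal transforms of the stopping rule are $\mathcal N_1=1$ and, for
$2\le i\le L$,
\begin{equation}\label{eq:transform}
\mathcal N_i(x)=\int_{\R^{i-1}}
\prod_{j<i}\bigl[1-\psi_{m_j}(z_1+\cdots+z_j)\bigr]\,q_i(z\mid x)\,dz,
\end{equation}
where
\[
q_i(z\mid x)=
\frac{f_{m_i-m_{i-1}}(x-z_1-\cdots-z_{i-1})\prod_{j<i}f_{m_j-m_{j-1}}(z_j)}
{f_{m_i}(x)}.
\]
We abbreviate $g_i=\psi_{m_i}\mathcal N_i$.

\begin{lem}\label{lem:cond}
For $1\le i\le L$, we have $0\le g_i\le1$ and, almost surely,
\[
\Prob[N=m_i\mid K_{m_i},K_n]=g_i(K_{m_i}).
\]
\end{lem}

\begin{proof}
The group sums $K_{m_j}-K_{m_{j-1}}$ are independent, so the numerator of $q_i$
is the joint density of the first $i-1$ of them and $K_{m_i}$. Hence
$q_i(\cdot\mid x)$ is their conditional density given $K_{m_i}=x$, and
\eqref{eq:transform} says that
\[
\mathcal N_i(x)=\E\Bigl[\,\prod_{j<i}\bigl[1-\psi_{m_j}(K_{m_j})\bigr]
\Bigm|K_{m_i}=x\Bigr]\in[0,1].
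\]
This is also true for $i=1$. Conditioning (c) on $K_{m_i}$ now gives
$\Prob[N=m_i\mid K_{m_i}]=g_i(K_{m_i})$. By (b), conditioning in addition on
$K_n-K_{m_i}$ changes nothing.
\end{proof}

\section{A fundamental result}\label{sec:fund}

From now on, $\xi$ and $\eta$ are independent standard normal variables, and
\[
U_i=\mu m_i+\sigma\sqrt{m_i}\,\xi,\qquad
V_i=\mu m_i+\sigma\sqrt{\frac{m_i(n-m_i)}{n}}\,\xi
+\sigma\frac{m_i}{\sqrt n}\,\eta.
\]
The next statement determines the law of $(N,Z_N)$. It is Theorem~10 of
\cite{BIM18}, written for the standardized mean.

\begin{thm}\label{thm:fund}
If $h:\R\to\R$ is a Borel map with $\E[|h(\xi)|]<\infty$, then
\begin{align}
\E\bigl[h(Z_N)1_{\{N=m_i\}}\bigr]&=\E[h(\xi)g_i(U_i)]\qquad(1\le i\le L),
\label{eq:early}\\
\E\bigl[h(Z_N)1_{\{N=n\}}\bigr]&=\E[h(\eta)]-\sum_{i=1}^L\E[h(\eta)g_i(V_i)].
\label{eq:late}
\end{align}
\end{thm}

\begin{proof}
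By Lemma~\ref{lem:cond}, both for $m=m_i$ and for $m=n$,
\[
\E\bigl[h(Z_m)1_{\{N=m_i\}}\bigr]=\E[h(Z_m)g_i(K_{m_i})].
\]
The pair $(Z_{m_i},K_{m_i})$ is distributed as $(\xi,U_i)$, which gives
\eqref{eq:early}. The pair $(Z_n,K_{m_i})$ is distributed as $(\eta,V_i)$,
since both are bivariate normal with means $0$ and $\mu m_i$, variances $1$ and
$\sigma^2m_i$, and covariance $\sigma m_i/\sqrt n$. As
$1_{\{N=n\}}=1-\sum_i1_{\{N=m_i\}}$, this gives \eqref{eq:late}.
\end{proof}

\section{The expected length, the bias, and the mean squared error}
\label{sec:bias}

We first recover the formulas in Theorems 12, 13, and 15 of \cite{BIM18}.

\begin{thm}\label{thm:formulas}
Under (a), (b), and (c),
\begin{align}
\E[N]&=\sum_{i=1}^Lm_i\E[g_i(U_i)]
+n\Bigl(1-\sum_{i=1}^L\E[g_i(V_i)]\Bigr),\label{eq:length}\\
\E[\hmu_N-\mu]&=\sum_{i=1}^L\frac{\sigma}{\sqrt{m_i}}\E[\xi g_i(U_i)]
-\frac{\sigma}{\sqrt n}\sum_{i=1}^L\E[\eta g_i(V_i)],\label{eq:bias}\\
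\E\bigl[(\hmu_N-\mu)^2\bigr]
&=\sum_{i=1}^L\frac{\sigma^2}{m_i}\E[\xi^2g_i(U_i)]
+\frac{\sigma^2}{n}\Bigl(1-\sum_{i=1}^L\E[\eta^2g_i(V_i)]\Bigr).\label{eq:mse}
\end{align}
\end{thm}

\begin{proof}
On $\{N=m\}$, the three variables on the left equal $m$, $\sigma Z_N/\sqrt m$,
and $\sigma^2Z_N^2/m$. Use Theorem~\ref{thm:fund} with $h(z)=1$, $z$, and $z^2$,
and sum over $m\in M$.
\end{proof}

We turn to the universal bounds, whose proof uses none of the above.

\begin{thm}\label{thm:bounds}
For every random variable $N$ with values in $M$,
\begin{align}
\bigl|\E[\hmu_N-\mu]\bigr|
&\le\frac{\sigma}{\sqrt{2\pi}}
\left(\sum_{i=1}^L\frac1{\sqrt{m_i}}+\frac1{\sqrt n}\right),
\label{eq:newbias}\\
\E\bigl[(\hmu_N-\mu)^2\bigr]
&\le\sigma^2\left(\sum_{i=1}^L\frac1{m_i}+\frac1n\right).\label{eq:newmse}
\end{align}
In particular, \eqref{eq:oldbias} and \eqref{eq:oldmse} hold, and, for fixed
$L$, the bias is $O(1/\sqrt{m_1})$ and the MSE is $O(1/m_1)$.
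\end{thm}

\begin{proof}
Put $Y_m=\hmu_m-\mu$ and $y^\pm=\max(\pm y,0)$. Since $N\in M$,
\[
-\sum_{m\in M}Y_m^-\le Y_N\le\sum_{m\in M}Y_m^+
\qquad\text{and}\qquad
Y_N^2\le\sum_{m\in M}Y_m^2.
\]
Take expectations. As $Y_m$ has law $N(0,\sigma^2/m)$, we have
$\E[Y_m^\pm]=\sigma/\sqrt{2\pi m}$ and $\E[Y_m^2]=\sigma^2/m$.
\end{proof}

For optimality, we use the rule that \cite{MKA14} and \cite{BIM18} consider in
the case $L=1$, $n=2m_1$. It can be analyzed without the formulas.

\begin{thm}\label{thm:optimal}
Let $N=m_1$ if $K_{m_1}\ge\mu m_1$, and $N=n$ otherwise. Then (a), (b), and (c)
hold with $\psi_{m_1}=1_{[\mu m_1,\infty)}$ and $\psi_{m_i}=0$ for $i\ge2$, and
\begin{equation}\label{eq:example}
\E[\hmu_N-\mu]=\frac{\sigma}{\sqrt{2\pi m_1}}\Bigl(1-\frac{m_1}{n}\Bigr),
\qquad
\E\bigl[(\hmu_N-\mu)^2\bigr]=\frac{\sigma^2}{2}\Bigl(\frac1{m_1}+\frac1n\Bigr).
\end{equation}
Hence, taking $n\ge2m_1$, the rates $1/\sqrt{m_1}$ and $1/m_1$ are optimal for
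every $L$.
\end{thm}

\begin{proof}
The three conditions are immediate, and
$Y_N=Y_{m_1}1_{\{Y_{m_1}\ge0\}}+Y_n1_{\{Y_{m_1}<0\}}$. Since
$\E[Y_n\mid Y_{m_1}]=(m_1/n)Y_{m_1}$, the bias is
$\E[Y_{m_1}^+]-(m_1/n)\E[Y_{m_1}^-]$. Since $(Y_{m_1},Y_n)$ and
$(-Y_{m_1},-Y_n)$ have the same law, the MSE is
$\frac12\E[Y_{m_1}^2]+\frac12\E[Y_n^2]$. These are the values in
\eqref{eq:example}.
\end{proof}

The main result of \cite{BIM18} is now proved. We add three remarks.
\begin{enumerate}
\item The factors $\sigma/\sqrt{2\pi}$ in \eqref{eq:newbias} and $\sigma^2$ in
\eqref{eq:newmse} cannot be lowered for any $L$. Indeed, fix $m_1$ and let the
other elements of $M$ tend to infinity. The ratio of the two sides of
\eqref{eq:newbias} then tends to $1$ for the rule of
Theorem~\ref{thm:optimal}, and the same happens in \eqref{eq:newmse} for the
rule $N=m_1$.

\item Suppose that the outcomes are merely uncorrelated, with mean $\mu$ and
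variance $\sigma^2$. Then still $\E[Y_m^2]=\sigma^2/m$, and
$\E[Y_m^\pm]=\frac12\E[|Y_m|]\le\sigma/(2\sqrt m)$. So \eqref{eq:newmse} holds
unchanged, and \eqref{eq:newbias} holds with $1/2$ in place of $1/\sqrt{2\pi}$.
Because $1/2<\sqrt{2/\pi}$, the bounds \eqref{eq:oldbias} and \eqref{eq:oldmse}
remain valid as they stand. This covers the Bernoulli outcomes that
\cite{BIM18} examines by simulation.

\item The joint form of (b) cannot be dropped from Theorem~\ref{thm:formulas}.
Take $\mu=0$, $\sigma=1$, and $M=\{1,2\}$, and let $N=1$ exactly when
$X_1X_2>0$. The event $\{N=1\}$ on its own is independent of $(X_k)_{k>1}$, and
(c) holds with $\psi_1=1/2$. By symmetry, the MSE is
$\frac12+\frac14(1-\E[|X_1X_2|])=\frac34-\frac1{2\pi}$, whereas \eqref{eq:mse}
would give $\frac34$. Theorem~\ref{thm:bounds} applies under either reading
of (b).
\end{enumerate}

\section{Asymptotic normality and confidence intervals}\label{sec:normal}

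In this section, $L$, the $m_i$, and the $\psi_{m_i}$ are fixed, and
$n\to\infty$. Theorems 18 and 19 of \cite{BIM18} assert that, for continuous
$\psi_{m_i}$, the law of $Z_N$ then approaches $N(0,1)$ in the total variation
distance $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and that naive confidence intervals
attain their nominal level. Both assertions fail in general.
Theorem~\ref{thm:fund} gives the actual limit, without any continuity
assumption.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function,
and put
\[
p(z)=\sum_{i=1}^Lg_i(\mu m_i+\sigma\sqrt{m_i}\,z),\qquad
\bar p=\E[p(\xi)]=\Prob[N<n].
\]
Neither $p$ nor $\bar p$ depends on $n$.

\begin{thm}\label{thm:limit}
As $n\to\infty$, the law of $Z_N$ converges in total variation to the law with
density $\phi(z)(1+p(z)-\bar p)$. Consequently,
\[
\lim_{n\to\infty}d_{TV}\bigl(N(0,1),Z_N\bigr)
=\tfrac12\E\bigl[|p(\xi)-\bar p|\bigr],
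\]
which is zero if and only if $p$ is constant almost everywhere.
\end{thm}

\begin{proof}
Let $A$ be a Borel set. Add \eqref{eq:early} and \eqref{eq:late} with $h=1_A$.
As $\eta$ is independent of $U_i$, we get
\[
\Prob[Z_N\in A]-\int_A\phi(z)(1+p(z)-\bar p)\,dz
=\sum_{i=1}^L\Bigl(\E[1_A(\eta)g_i(U_i)]-\E[1_A(\eta)g_i(V_i)]\Bigr).
\]
Since $0\le g_i\le1$, the absolute value of the $i$-th term is at most the $L^1$
distance between the densities of $(\eta,U_i)$ and $(\eta,V_i)$, whatever $A$
is. These are bivariate normal densities with the same means and variances, and
with correlations $0$ and $\sqrt{m_i/n}$. The second therefore tends pointwise
to the first. By Scheff\'e's lemma (probability densities that converge
pointwise to a probability density also converge in $L^1$), the distance tends
to $0$. Finally, the total variation distance between the limit law and
$N(0,1)$ is half the $L^1$ distance between their densities.
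\end{proof}

Two remarks relate this to the earlier work.
\begin{enumerate}
\item Take $\mu=0$, $\sigma=1$, $L=1$, and the continuous map
$\psi_{m_1}(x)=2\Phi(|x|/\sqrt{m_1})-1$. Then $p(\xi)=2\Phi(|\xi|)-1$ is uniform
on $[0,1]$, so the distance to $N(0,1)$ tends to $1/8$. For $x>0$, the interval
$\hmu_N\pm x\sigma/\sqrt N$ has nominal level $\gamma=2\Phi(x)-1$. As
$\{|\xi|\le x\}=\{p(\xi)\le\gamma\}$, its coverage probability tends to
\[
\int_0^\gamma\Bigl(\frac12+u\Bigr)du=\frac{\gamma(1+\gamma)}{2}<\gamma.
\]
For $\gamma=0.95$, the limit is $0.92625$.

\item The error in \cite{BIM18} occurs in Lemma~17, where the test function
multiplying $g_i(V_i)$ is evaluated at $\xi$, although \eqref{eq:late} requires
$\eta$. The example above does not concern the regime of \cite{BIM20}, in which
the $m_i$ grow in proportion to $n$. Both normal and non-normal limits are
reported there for that regime.
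\end{enumerate}

\section{Concluding remarks}\label{sec:conclusion}

The main result of \cite{BIM18} separates into two independent parts. The
formulas \eqref{eq:length}--\eqref{eq:mse} express the fact that
$\psi_{m_i}\mathcal N_i$ is the probability of stopping at $m_i$ given the
current sum. The bounds \eqref{eq:newbias} and \eqref{eq:newmse} depend only on
the set of possible sample sizes, so they hold however the final size is
chosen. Normality of the standardized mean, in contrast, depends on the
stopping rule, and Theorem~\ref{thm:limit} shows that a large maximal length
does not ensure it.

\end{document}
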